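# The Worst-Case Price of Splitting the Matrix Instead of the Hessian in Multiplicative Least Squares Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiplicative update for box-constrained least squares can handle negative entries by splitting either the matrix $A$, as Teng et al. do, or the Hessian $A^TA$, as Sha, Saul, and Lee do. The first update depends on how the cost is written as a sum of squares. We ask how much slower it can be when the cost is written in the best possible way, with the minimizer known. For strictly convex problems in $N$ variables with an interior minimizer, and with speed measured by the local linear rate, the worst-case slowdown is $(1/2+o(1))N$. It lies within $2$ of $N/2$ whenever $N/2\ge4$ is the order of a Hadamard matrix. It remains of order $N$ when the condition number is bounded by a suitable absolute constant. The upper bound rests on a factorization theorem: for every positive definite $Q$ and positive vector $x$, there is a matrix $B$ with $B^TB=Q$ and $|B|^T|B|x\le(N/2+1)|Q|x$.

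## 1. Introduction

Consider the box-constrained least squares problem

$$\min_{0\le X\le C}F(X)=\|AX-Y\|^2,\tag{1}$$

where $A\in R^{M\times N}$, $Y\in R^M$, and the entries of $C$ may be infinite. For nonnegative $A$ and $Y$, the rule $X_j^{t+1}=X_j^t(A^TY)_j/(A^TAX^t)_j$ is standard in tomography [1] and nonnegative matrix factorization [2]. Two ways of admitting negative entries have been proposed.

Teng et al. [3] split the matrix. They write $A=A^+-A^-$ and $-Y=Y^+-Y^-$ with nonnegative parts, and choose positive weights with $w_1+w_2=1$. Their multiplicative update, in the form of [3, Lemma 8], is

$$
\begin{aligned}
X_j^{t+1}&=X_j^t-\frac{[A^T(AX^t-Y)]_j}{\Lambda_j(X^t)},\\
\Lambda_j(X)&=\frac1{X_j}\left[\frac{(A^+)^T(A^+X+Y^+)}{w_1}+\frac{(A^-)^T(A^-X+Y^-)}{w_2}\right]_j .
\end{aligned}\tag{2}
$$

Sha, Saul, and Lee [4] split the Hessian. Let $Q=A^TA$ have entrywise positive and negative parts $Q_+$ and $Q_-$, and let $c=A^TY$. Their update is

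$$X_j^{t+1}=X_j^t\,\frac{c_j+\sqrt{c_j^2+4(Q_+X^t)_j(Q_-X^t)_j}}{2(Q_+X^t)_j}.\tag{3}$$

In both cases the upper bounds are enforced by truncation.

Update (2) never forms $Q$, but it ignores the cancellation between the rows of $A$. It also has a freedom that (3) lacks. Rotating the equations, replacing $A$ by a Cholesky factor, adding rows, or changing the weights alters (2) without altering the problem. *Can this freedom always recover the speed of (3), and if not, how much is lost?*

We answer this question for strictly convex problems with an interior minimizer. Write the local convergence factor of a method as $1-1/\tau$. Let $\tau_H$ be the value of $\tau$ for (3), and let $\tau_*$ be its infimum for (2) over all ways of writing the problem. We prove that

$$\tfrac12\,\tau_H\le\tau_*\le\left(\tfrac N2+2\right)\tau_H.\tag{4}$$

The constant on the left is sharp. The constant on the right is sharp up to an additive $4$ when $N/2\ge4$ is a Hadamard order, and it is asymptotically sharp for all $N$. We also construct problems of bounded condition number with $\tau_H=O(N^{1/2})$ and $\tau_*=\Omega(N^{3/2})$.

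The local rate of a surrogate method is known to be governed by the curvature of the surrogate [5, 6], and Gillis and Glineur [7] compared splittings of a given data matrix in nonnegative factorization. The closest work that we know concerns decompositions $Q=\sum_b bb^T$ for which $\sum_b\|b\|_1^2$ is small [8, 9]. The Balan–Jiang problem asks for the worst ratio between the least such sum and $\sum_{j,k}|Q_{jk}|$. Bandeira, Mixon, and Steinerberger [10] placed this ratio between a multiple of $\sqrt N$ and $N$. Together with Lemma 9 below, their example gives a slowdown of order $\sqrt N$.

A convergence rate depends on every step size, not on a single sum. This leads us to replace $\|b\|_1^2$ by a product of two differently weighted $\ell_1$ norms. We determine the worst ratio for this two-weight problem, including its leading constant. Our lower bounds need the two weights to differ, so they do not bear on the Balan–Jiang problem itself.

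## 2. Methodology

Absolute values and inequalities between vectors or matrices are entrywise, while $\preceq$ is the semidefinite order. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_*$ for the sum of the singular values, and $\mathbf 1$ for a vector of ones. Subscripts $\pm$ denote entrywise positive and negative parts. Throughout, $N\ge2$.

A *factor* of $Q$ is a real matrix $B$, with any finite number of rows, such that $B^TB=Q$. We denote its rows by column vectors $b$, so that

$$Q=\sum_b bb^T,\qquad y^T|B|^T|B|x=\sum_b(x^T|b|)(y^T|b|).$$

**Lemma 1.** *Let $\phi:R^N\to R^m$ be continuous, with $\phi(tb)=t^2\phi(b)$ for $t\ge0$. The pairs $(\sum_b bb^T,\sum_b\phi(b))$, over all finite families of vectors, form a closed convex cone. The part of this cone on which the first component has trace at most a given number is compact.*

*Proof.* The pairs whose first component has trace one form the convex hull of the compact set $\{(bb^T,\phi(b)):\|b\|=1\}$. This hull is compact, and the cone consists of its nonnegative multiples. □

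We construct a good factor in three steps. The first gives a bound with an unwanted trace term, the second removes that term, and the third treats all coordinates at once.

### 2.1. A Bound with a Trace Term

The choice of rows in the next lemma is the optimal measurement of Fuchs and Caves [11] for quantum fidelity.

**Lemma 2.** *Let $G\succ0$, let $x,y>0$ satisfy $x_jy_j=1$ for all $j$, and put $E=\operatorname{diag}(x)$. Then $G$ has a factor with*

$$\sum_b(x^T|b|)(y^T|b|)\le\frac N2\left(\|EGE^{-1}\|_*+\operatorname{tr}G\right).\tag{5}$$

*Proof.* Put

$$U=G^{1/2}E^2G^{1/2},\qquad V=G^{1/2}E^{-2}G^{1/2},\qquad W=U^{-1/2}(U^{1/2}VU^{1/2})^{1/2}U^{-1/2}.$$

Then $W\succ0$ and $WUW=V$. Let $f_i$ be orthonormal eigenvectors of $W$ with eigenvalues $\mu_i$, and take the rows $b_i=G^{1/2}f_i$. They form a factor of $G$, and

$$\|Eb_i\|^2=f_i^TUf_i,\qquad\|E^{-1}b_i\|^2=f_i^TVf_i=\mu_i^2f_i^TUf_i.$$

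The matrix $UV$ is similar to $(EGE^{-1})(EGE^{-1})^T$. Hence

$$\sum_i\|Eb_i\|\,\|E^{-1}b_i\|=\operatorname{tr}(WU)=\operatorname{tr}(U^{1/2}VU^{1/2})^{1/2}=\|EGE^{-1}\|_*.\tag{6}$$

For a row $b$, choose $t>0$ so that $p=tE|b|$ and $q=t^{-1}E^{-1}|b|$ have equal length. Then $\|p\|^2=\|q\|^2=\|Eb\|\,\|E^{-1}b\|$ and $p^Tq=\|b\|^2$. Therefore

$$(x^T|b|)(y^T|b|)=(\mathbf 1^Tp)(\mathbf 1^Tq)\le\frac N4\|p+q\|^2=\frac N2\left(\|Eb\|\,\|E^{-1}b\|+\|b\|^2\right).$$

Summing over the rows and using (6) gives (5). □

### 2.2. Removing the Trace Term

Applied directly to $Q$, Lemma 2 gives only the constant $N$ in place of $N/2+1$ below. To halve it, we first perform a damped Cholesky step at every pivot simultaneously. Undamped steps are used for the one-weight problem in [8, 10].

**Lemma 3.** *For every $Q\succ0$ and all $x,y>0$, there is a factor of $Q$ with*

$$\sum_b(x^T|b|)(y^T|b|)\le\left(\frac N2+1\right)x^T|Q|y.$$

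*Proof.* Let $\Delta=\operatorname{diag}(\sqrt{x_jy_j})$. Replacing $Q,b,x,y$ by $\Delta Q\Delta,\Delta b,\Delta^{-1}x,\Delta^{-1}y$ leaves both sides unchanged, so we may assume that $x_jy_j=1$. Put $E=\operatorname{diag}(x)$ and $K=EQE^{-1}$, and define

$$a_j=Q_{jj},\qquad r_j=\sum_{k\ne j}|K_{jk}|,\qquad s_j=\sum_{k\ne j}|K_{kj}|,\qquad\sigma_j=\frac{r_j+s_j}2.$$

Since $K_{jk}=x_jQ_{jk}y_k$ and $|K_{jk}|+|K_{kj}|\ge2|Q_{jk}|$, we have

$$x^T|Q|y=\sum_j(a_j+\sigma_j),\qquad\sum_{k\ne j}|Q_{jk}|\le\sigma_j.\tag{7}$$

Choose

$$d_j=2a_j+\frac{\sigma_j^2}{a_j},\qquad\theta_j=\frac{a_j}{d_j},\qquad D=\operatorname{diag}(d_j).$$

As $d_j>a_j+\sigma_j$, diagonal dominance gives $D\succ Q$. Consequently $G=Q-QD^{-1}Q\succ0$.

Our factor consists of the $N$ rows $d_j^{-1/2}Qe_j$ and the factor of $G$ from Lemma 2. The first $N$ rows contribute

$$\sum_j\frac{(a_j+r_j)(a_j+s_j)}{d_j}\le\sum_j\frac{(a_j+\sigma_j)^2}{d_j}\le x^T|Q|y.$$

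It therefore suffices to prove

$$\|EGE^{-1}\|_*+\operatorname{tr}G\le\sum_j(a_j+\sigma_j).\tag{8}$$

Write $Ke_j=a_je_j+u_j$ and $K^Te_j=a_je_j+v_j$, where $u_j,v_j\perp e_j$. Assigning half of each off-diagonal entry to its row and half to its column gives

$$K=\sum_j\left[a_je_je_j^T+\tfrac12(u_je_j^T+e_jv_j^T)\right].$$

Thus $EGE^{-1}=K-KD^{-1}K=\sum_jL_j$, where

$$L_j=a_j(1-\theta_j)e_je_j^T+\left(\tfrac12-\theta_j\right)(u_je_j^T+e_jv_j^T)-\frac{\theta_j}{a_j}u_jv_j^T.$$

Fix $j$ and drop the index. With $\gamma=\|u\|\le s$ and $\rho=\|v\|\le r$, the nonzero singular values of $L$ are those of

$$\begin{pmatrix}a(1-\theta)&(\frac12-\theta)\rho\\(\frac12-\theta)\gamma&-\theta\gamma\rho/a\end{pmatrix}.$$

For a $2\times2$ matrix, $\|\cdot\|_*^2$ is the squared Frobenius norm plus twice the absolute value of the determinant. Using $\gamma+\rho\le2\sigma$ and $\gamma\rho\le\sigma^2$, we obtain

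$$
\begin{aligned}
\|L\|_*^2&=\left(a(1-\theta)+\frac{\theta\gamma\rho}a\right)^2+\left(\tfrac12-\theta\right)^2(\gamma+\rho)^2\\
&\le\left(a(1-\theta)+\frac{\theta\sigma^2}a\right)^2+(1-2\theta)^2\sigma^2\\
&=\sigma^2+\left(a(1-\theta)-\frac{\theta\sigma^2}a\right)^2=\sigma^2+\theta^2a^2.
\end{aligned}
$$

The last equality is the reason for our choice of $d_j$. It follows that $\|EGE^{-1}\|_*\le\sum_j(\sigma_j+\theta_ja_j)$. On the other hand,

$$\operatorname{tr}G=\sum_j\left(a_j-\frac{\|Qe_j\|^2}{d_j}\right)\le\sum_j(1-\theta_j)a_j.$$

Adding these two estimates proves (8). □

### 2.3. All Coordinates at Once

**Theorem 4.** *For every $Q\succ0$ and every $x>0$, there is a factor $B$ of $Q$ such that*

$$|B|^T|B|x\le\left(\frac N2+1\right)|Q|x.\tag{9}$$

*Proof.* By Lemma 1 with $\phi(b)=(x^T|b|)\,|b|$, the vectors $|B|^T|B|x$ over all factors of $Q$ form a compact convex set. If no factor satisfies (9), this set is strictly separated from $\{p:p\le(N/2+1)|Q|x\}$. So there is $y\ge0$ with

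$$\min_By^T|B|^T|B|x>\left(\frac N2+1\right)y^T|Q|x.$$

By compactness, the inequality survives a small perturbation that makes $y$ positive. This contradicts Lemma 3. □

Theorem 4 tells us how to rewrite (1). The linear term of the cost is moved into separate rows.

**Construction 5.** Given $Q\succ0$, $c=A^TY$, and $x>0$:

1. Choose $\delta>0$ with $\delta^2<\lambda_{\min}(Q)$.
2. Let $B$ be the factor given by Theorem 4 for $Q-\delta^2I$ and $x$.
3. Replace $A$ by $\binom{B}{\delta I}$ and $Y$ by $\binom{0}{c/\delta}$.
4. Use (2) with $A^\pm=A_\pm$, $Y^\pm=(-Y)_\pm$, and $w_1=w_2=1/2$.

The new data have the same $A^TA$ and $A^TY$, so $F$ changes only by a constant.

## 3. Convergence Rate

**Assumption 6.** The matrix $Q$ is positive definite, and $X^*=Q^{-1}c$ satisfies $0<X^*<C$.

Truncation is inactive near $X^*$, so for our purposes a problem is a pair $(Q,X^*)$.

**Definition 7 (presentation).** A *presentation* of $(Q,X^*)$ consists of nonnegative $A^\pm$ and $Y^\pm$, with any number of rows, and positive weights with $w_1+w_2=1$, such that $A=A^+-A^-$ and $Y=Y^--Y^+$ satisfy $A^TA=Q$ and $A^TY=QX^*$.

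The parts $A^+$ and $A^-$ may overlap, and so may $Y^+$ and $Y^-$. For a presentation, put

$$\Lambda=\operatorname{diag}(\Lambda_j(X^*)),\qquad\omega=\frac{w_2}{w_1},\qquad\tilde A=\omega^{1/2}A^++\omega^{-1/2}A^-.$$

We also put $\Lambda_H=\operatorname{diag}((|Q|X^*)_j/X_j^*)$.

**Lemma 8.** *The Jacobians of (2) and (3) at $X^*$ are $I-\Lambda^{-1}Q$ and $I-\Lambda_H^{-1}Q$. Moreover, $\Lambda\succeq Q$ and $\Lambda_H\succeq Q$.*

*Proof.* The first formula follows from $A^T(AX-Y)=Q(X-X^*)$.

The multiplier $\xi$ in (3) solves $\alpha\xi^2-c_j\xi-\beta=0$, where $\alpha=(Q_+X)_j$ and $\beta=(Q_-X)_j$. At $X^*$ we have $c_j=\alpha-\beta$, so $\xi=1$ and $2\alpha-c_j=\alpha+\beta>0$. Implicit differentiation gives $d\xi=-(Q\,dX)_j/(|Q|X^*)_j$, which is the second formula.

For symmetric $P$ and $x>0$, we have $P\preceq\operatorname{diag}((|P|x)_j/x_j)$, because $2|v_jv_k|\le v_j^2x_k/x_j+v_k^2x_j/x_k$. Apply this with $x=X^*$, first to $Q$ and then to the nonnegative matrix

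$$\frac{(A^+)^TA^+}{w_1}+\frac{(A^-)^TA^-}{w_2}=Q+\tilde A^T\tilde A.$$

Since $Y^\pm\ge0$, both claimed inequalities follow. □

For a nonnegative diagonal matrix $L$, define

$$\tau(L)=\min\{\tau:L\preceq\tau Q\}=\lambda_{\max}(L^{1/2}Q^{-1}L^{1/2}).\tag{10}$$

This function is continuous, monotone, and homogeneous, and $\tau(L)\ge L_{jj}/Q_{jj}$.

By Lemma 8, the two Jacobians have spectral radii $1-1/\tau(\Lambda)$ and $1-1/\tau(\Lambda_H)$. These are the local convergence factors [12, Section 10.1]. Thus $\tau$ is, to within one, the worst-case asymptotic number of iterations needed to divide the error by $e$. We set

$$\tau_H=\tau(\Lambda_H),\qquad\tau_*=\inf_{\text{presentations}}\tau(\Lambda),\qquad\Pi_N=\sup_{(Q,X^*)}\frac{\tau_*}{\tau_H},$$

and call $\Pi_N$ the *price of splitting the matrix* in $N$ variables.

**Lemma 9.** *Every presentation satisfies*

$$\Lambda X^*\ge\tilde A^T\tilde AX^*\qquad\text{and}\qquad\Lambda X^*\ge\tfrac12|A|^T|A|X^*.\tag{11}$$

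*Proof.* Put $p^\pm=A^\pm X^*+Y^\pm$. By definition,

$$\Lambda X^*=(1+\omega)(A^+)^Tp^++(1+\omega^{-1})(A^-)^Tp^-.$$

Subtracting the stationarity condition $(A^+-A^-)^T(p^+-p^-)=0$ gives

$$\Lambda X^*=\tilde A^T(\omega^{1/2}p^++\omega^{-1/2}p^-).$$

This implies the first inequality. The first expression is at least $(A^+)^Tp^++(A^-)^Tp^-$, and the second is at least $(A^+)^Tp^-+(A^-)^Tp^+$. Adding them gives

$$2\Lambda X^*\ge(A^++A^-)^T(p^++p^-)\ge|A|^T|A|X^*.\qquad\square$$

**Lemma 10.** *Appending a variable with cost $(X_{N+1}-1)^2$ preserves $\tau_H$ and does not decrease $\tau_*$. In particular, $\Pi_N$ is nondecreasing.*

*Proof.* The first claim holds because $\tau_H\ge1$. Given a presentation of the larger problem, delete the last columns of $A^\pm$ and add them to $Y^\pm$. This is a presentation of the original problem, and its $\Lambda$ is the leading block of the larger one. The relation $\Lambda\preceq\tau Q$ passes to principal submatrices. □

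**Theorem 11.** *Under Assumption 6, the inequalities (4) hold. More precisely, every presentation has $\Lambda\ge\Lambda_H/2$, and Construction 5 with $x=X^*$ gives $\Lambda\le(N/2+2)\Lambda_H$.*

*Proof.* The lower bound follows from (11) and $|A|^T|A|\ge|Q|$.

For the upper bound, use $2(B_+^TB_++B_-^TB_-)=|B|^T|B|+B^TB$ and $B^TBX^*=c-\delta^2X^*$. Construction 5 gives

$$
\begin{aligned}
\Lambda X^*&=2(B_+^TB_++B_-^TB_-)X^*+2\delta^2X^*+2c_-\\
&=|B|^T|B|X^*+|c|+\delta^2X^*.
\end{aligned}
$$

Now $|Q-\delta^2I|=|Q|-\delta^2I$ and $|c|\le|Q|X^*$. By (9), the right side is at most $(N/2+2)|Q|X^*$. Finally, (4) follows from the monotonicity and homogeneity of (10). □

## 4. Extremal Examples

In Sections 4.1 and 4.2 we take $N=2n$ and write $b=(u,v)$ with $u,v\in R^n$. We denote the second block of indices by $J$ and its indicator vector by $\mathbf 1_J$. In both constructions the off-diagonal block of $Q$ is diagonal, yet the rows of every factor must carry substantial weight on vectors that are spread out in both blocks.

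### 4.1. The Constant One Half

**Theorem 12.** *If $n\ge4$ is the order of a Hadamard matrix and $N=2n$, then $\Pi_N\ge N/2-2$.*

*Proof.* Choose orthonormal vectors $h_1,\dots,h_n$ with entries $\pm n^{-1/2}$ and with $h_1=n^{-1/2}\mathbf 1$. Put $\Sigma=\operatorname{diag}(\sqrt n\,h_n)$ and $g_k=\Sigma h_k$. The $g_k$ are also orthonormal with entries $\pm n^{-1/2}$, and $g_n=n^{-1/2}\mathbf 1$. For $s>1$ and $\eta,\epsilon>0$, define

$$q_k=\begin{pmatrix}s^kh_k\\s^{-k}g_k\end{pmatrix},\qquad Q_0=\sum_{k=1}^nq_kq_k^T,\qquad Q=Q_0+\eta I,\qquad X^*=\begin{pmatrix}\mathbf 1\\\epsilon\mathbf 1\end{pmatrix}.$$

The off-diagonal block of $Q$ is the sign matrix $\Sigma$.

*Step 1: eliminating the weights.* Define

$$\phi(b)=\left(\|u\|_1-|\mathbf 1^Tu|\right)\left(\|v\|_1-|\mathbf 1^Tv|\right),$$

and let $\Phi(Q)$ be the minimum of $\sum_b\phi(b)$ over the factors of $Q$.

Consider a presentation and a row $b=(u,v)$ of $A$. The corresponding row of $\tilde A$ has first-block sum at least

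$$\omega^{1/2}\|u_+\|_1+\omega^{-1/2}\|u_-\|_1\ge2\min\{\|u_+\|_1,\|u_-\|_1\}=\|u\|_1-|\mathbf 1^Tu|.$$

The same holds for the second block. The first inequality of (11) therefore gives

$$\epsilon\sum_{j\in J}\Lambda_{jj}=\mathbf 1_J^T\Lambda X^*\ge\Phi(Q).\tag{12}$$

*Step 2: the factors of $Q_0$.* Every row of a factor of $Q_0$ has the form $b=\sum_kz_kq_k$. Since the $q_k$ are linearly independent, the coefficient vectors satisfy $\sum_bzz^T=I_n$.

Consider such a $b$, normalized so that $\|z\|=1$. Testing $u$ against $h_k$ and $v$ against $g_k$ gives

$$
\begin{aligned}
\|u\|_1&\ge\sqrt n\,s^k|z_k|,&|\mathbf 1^Tu|&=\sqrt n\,s|z_1|,\\
\|v\|_1&\ge\sqrt n\,s^{-k}|z_k|,&|\mathbf 1^Tv|&=\sqrt n\,s^{-n}|z_n|.
\end{aligned}
$$

Put $\zeta_k=(|z_k|-1/s)_+$ and $\psi=\phi(b)/n$. It follows that

$$\psi\ge s^{k-l}\zeta_k\zeta_l\qquad(2\le l\le k\le n-1).$$

Among $\zeta_2^2,\dots,\zeta_{n-1}^2$, the largest is therefore at most $\psi$, and each of the others is at most $\psi/s$. Also $z_k^2\le\zeta_k^2+2/s$. Hence

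$$\sum_{k=2}^{n-1}z_k^2\le\left(1+\frac ns\right)\psi+\frac{2n}s.$$

Since the left side is at most one, this implies $\psi\ge\sum_{k=2}^{n-1}z_k^2-3n/s$. Restoring homogeneity and summing over the rows, we obtain

$$\Phi(Q_0)\ge n(n-2)-\frac{3n^3}s.\tag{13}$$

By Lemma 1, $\liminf_{\eta\to0}\Phi(Q)\ge\Phi(Q_0)$.

*Step 3: the rates.* Each plane spanned by $(h_k,0)$ and $(0,g_k)$ is invariant under $Q$. So the $g_k$ are eigenvectors of the block $(Q^{-1})_{JJ}$. Let $\mu$ be its largest eigenvalue, with eigenvector $g$ chosen among the $g_k$. Then $(Q^{-1})_{JJ}\succeq\mu gg^T$. By (10) and (12), every presentation satisfies

$$\tau(\Lambda)\ge\mu\,g^T\Lambda_{JJ}\,g=\frac\mu n\sum_{j\in J}\Lambda_{jj}\ge\frac{\mu\,\Phi(Q)}{n\epsilon}.$$

Because the off-diagonal block of $Q$ is $\Sigma$, we have $\epsilon\Lambda_H\to\operatorname{diag}(0,I_n)$ as $\epsilon\to0$. Thus $\epsilon\tau_H\to\mu$, and $\Pi_N\ge\Phi(Q)/n$. Letting $\eta\to0$ and then $s\to\infty$ in (13) gives $\Pi_N\ge n-2$. □

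**Corollary 13.** *We have $\Pi_N=(1/2+o(1))N$ as $N\to\infty$. If $N/2\ge4$ is a Hadamard order, in particular if $N\ge8$ is a power of two, then $|\Pi_N-N/2|\le2$.*

*Proof.* The second statement combines Theorems 11 and 12. Paley [13] constructed Hadamard matrices of order $p+1$ for all primes $p\equiv3\pmod4$. By the prime number theorem in arithmetic progressions, the largest such order not exceeding $N/2$ is $(1-o(1))N/2$. Lemma 10 now gives the first statement. □

The same example shows that the constant in Theorem 4 cannot be lowered below $N/2$ in these dimensions. Repeat Step 2 with $\phi(b)=\|u\|_1\|v\|_1$, $\zeta_k=|z_k|$, and all $n$ indices. This gives $\Phi(Q_0)\ge n^2/(1+n/s)$, whereas $\mathbf 1_J^T|Q|X^*\to n$ as $\epsilon\to0$.

### 4.2. Bounded Condition Number

The matrices in Theorem 12 are very ill conditioned, but ill conditioning is not needed for a linear loss. The following proof uses, as [10] does, a random quadratic form that is small on sparse vectors. Here we need two such forms, one for each block.

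**Theorem 14.** *There are absolute constants $\kappa,c_1,c_2>0$ such that, for every sufficiently large $N$, some problem satisfying Assumption 6 has*

$$\frac{\lambda_{\max}(Q)}{\lambda_{\min}(Q)}\le\kappa,\qquad\tau_H\le c_1N^{1/2},\qquad\tau_*\ge c_2N^{3/2}.$$

*Proof.* By Lemma 10, we may assume that $N=2n$ with $n$ divisible by $3$. Let $P_1,P_2,P_3$ be the projections onto three mutually orthogonal subspaces of $R^n$ of dimension $n/3$, rotated by a Haar random orthogonal matrix. Put

$$S=P_1+2P_2+3P_3,\qquad\Theta=-5P_1+8P_2-3P_3.$$

Then $S\Theta S=-5P_1+32P_2-27P_3$, and

$$\operatorname{tr}\Theta=\operatorname{tr}(S\Theta S)=0,\qquad\operatorname{tr}(\Theta S)=\frac{2n}3.$$

*Step 1: choosing the subspaces.* We claim that, for an absolute $\delta>0$ and all large $n$, some rotation gives

$$|u^TTu|\le\tfrac1{18}\quad\text{for }T\in\{\Theta,S\Theta S\},\text{ whenever }\|u\|\le1,\ \|u\|_1\le\delta\sqrt n.\tag{14}$$

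For a fixed unit vector $u$, the variable $u^TTu$ is distributed as a $64$-Lipschitz function of mean zero on the unit sphere. By concentration [14, Theorem 5.1.4], its absolute value exceeds $1/100$ with probability at most $2e^{-c_0n}$, where $c_0>0$ is absolute.

The unit sphere of $R^k$ has a $1/4$-net of at most $9^k$ points, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on that net [14, Sections 4.2 and 4.4]. Take $k=\lfloor\alpha n\rfloor$, with $\alpha>0$ so small that $\binom nk9^k\le e^{c_0n/2}$. By the union bound, for some rotation all $k\times k$ principal submatrices of both matrices have norm at most $1/50$.

Now let $u$ be as in (14). Deleting its $k$ largest entries in absolute value leaves a vector of norm at most $\|u\|_1/\sqrt k$. Hence $|u^TTu|\le1/50+64\delta\sqrt{n/k}$, which proves (14) for small $\delta$.

*Step 2: the factors.* With $\eta=10^{-6}$, define

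$$Q=\begin{pmatrix}S&I\\I&S^{-1}\end{pmatrix}+\eta I,\qquad X^*=\begin{pmatrix}\mathbf 1\\n^{-1/2}\mathbf 1\end{pmatrix}.$$

The spectrum of $Q$ lies in $[\eta,4]$, and this remains true after appending variables as in Lemma 10. For a row $b=(u,v)$, put $d=u-Sv$. Every factor of $Q$ satisfies

$$\sum_bu^T\Theta u=\frac{2n}3,\qquad\sum_b\|b\|^2\le3n,\qquad\sum_b\|d\|^2=\eta\operatorname{tr}(I+S^2)\le6\eta n.\tag{15}$$

Moreover, every vector $b$ satisfies

$$u^T\Theta u\le\frac{\|b\|^2}{18}+32\|d\|\,\|b\|+\frac{8\|u\|_1\|v\|_1}{\delta^2n}.\tag{16}$$

To see this, normalize $\|b\|=1$ and consider three cases.

- If $\|u\|_1\le\delta\sqrt n$, apply (14) to $\Theta$.
- If $\|v\|_1\le\delta\sqrt n$, apply (14) to $S\Theta S$ and use $|u^T\Theta u-v^TS\Theta Sv|\le8\|d\|(\|u\|+\|Sv\|)\le32\|d\|$.
- Otherwise, the last term of (16) is at least $8=\|\Theta\|$.

Sum (16) over the rows, using (15) and the Cauchy–Schwarz inequality. Since $32\sqrt{18\eta}<1/6$, we find

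$$\sum_b\|u\|_1\|v\|_1\ge\frac{\delta^2n^2}{24}.$$

*Step 3: the rates.* By the second inequality of (11), every presentation has $\mathbf 1_J^T\Lambda X^*\ge\delta^2n^2/48$. Thus $\Lambda_{jj}\ge\delta^2n^{3/2}/48$ for some $j\in J$. As $Q_{jj}\le2$, this gives $\tau_*\ge\delta^2n^{3/2}/96$.

Each row of either diagonal block of $Q$ has $\ell_1$ norm at most $4\sqrt n$. Hence $\Lambda_H\preceq5\sqrt n\,I$ and $\tau_H\le5\sqrt n/\eta$. □

### 4.3. Unequal Weights Can Gain a Factor of Two

The constant $1/2$ on the left of (4) cannot be increased. Take

$$A=\begin{pmatrix}1&0&1\\0&1&-1\\1&0&0\\0&1&0\\0&0&1\end{pmatrix},\qquad X^*=\begin{pmatrix}1\\1\\\epsilon\end{pmatrix},\qquad Y=(0,\,0,\,2+\epsilon,\,2-\epsilon,\,3\epsilon)^T,$$

with $A^\pm=A_\pm$, $Y^+=0$, and $Y^-=Y$. Then $A^TY=QX^*$. As $\epsilon\to0$,

$$\epsilon\Lambda\to\operatorname{diag}(0,0,1/w_1),\qquad\epsilon\Lambda_H\to\operatorname{diag}(0,0,2).$$

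So $\tau(\Lambda)/\tau_H\to1/(2w_1)$, which approaches $1/2$ as $w_1\to1$.

### 4.4. One Matrix Cannot Serve All Minimizers

Construction 5 uses $X^*$, and some such dependence is unavoidable. Our example is the four-cycle, the smallest nonchordal sparsity pattern; see [15] for semidefinite matrices with such patterns.

**Proposition 15.** *Let*

$$Q=I+\frac35\begin{pmatrix}0&1&0&-1\\1&0&1&0\\0&1&0&1\\-1&0&1&0\end{pmatrix}.$$

*For every fixed factor $A$ of $Q$, the ratio $\tau(\Lambda)/\tau_H$ is unbounded over $X^*>0$, however the rest of the presentation is chosen.*

*Proof.* The eigenvalues of $Q$ are $1\pm3\sqrt2/5>0$. Suppose that $(|A|^T|A|)_{13}=(|A|^T|A|)_{24}=0$. Then each row of $A$ has at most two nonzero entries, so

$$4=\operatorname{tr}Q\ge2\sum_{j<k}|Q_{jk}|=\frac{24}5,$$

which is false. Thus there are indices $i,j$ with $Q_{ij}=0$ and $m=(|A|^T|A|)_{ij}>0$.

Take $X_i^*=1$, $X_j^*=\epsilon^2$, and the other two entries equal to $\epsilon$. Then $\tau_H=O(1/\epsilon)$, whereas (11) gives $\tau(\Lambda)\ge\Lambda_{jj}\ge m/(2\epsilon^2)$. □

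## 5. Conclusion

For strictly convex least squares problems with an interior minimizer, we have measured the local speed lost by splitting the matrix instead of the Hessian. With a fixed matrix, the loss can be unbounded in four variables. With the best presentation, the worst-case loss is asymptotically $N/2$, and it remains linear in $N$ at bounded condition number. In the other direction, no choice of presentation or weights gains more than a factor of two.

These results concern the local rate only and give no global iteration counts. The exact value of $\Pi_N$ remains open, as does the smallest condition number that permits a linear loss.
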